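\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\App}{\mathcal A_T}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[1]

\title{Predictive Flow Matching under Uniform Flow Time:\\ Minimax Rates and a Sharp Flow-Time Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
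In predictive flow matching, a learner deploys a velocity field in each of $T$ rounds and then sees $m$ samples of a drifting target. Srikanth and Aggarwal proved dynamic regret $\widetilde O(1+T^{1/3}V_\mu^{2/3}+\App)$, where $V_\mu$ is the Wasserstein variation and $\App$ the cumulative approximation error. Their moment condition rules out uniform flow time. They left that case open, together with the dependence on $m$. We settle both with Replay-FM, a proper learner whose memory length depends on flow time. Under uniform flow time, and with no knowledge of the drift, its regret apart from fitting error is $\widetilde O(1+V_\mu+\mathsf R+\sqrt{\mathsf R\App})$, where $\mathsf R=1/m+T^{1/3}(V_\mu/m)^{2/3}$. A lower bound for one fixed class matches every term. The regret stays sublinear under persistent misspecification. The rate requires only that the noise level have an inverse moment of order $2/3$, in place of order $2$, and we show that $2/3$ cannot be lowered. For power-law flow-time distributions below this threshold we determine the slower minimax exponent. The same learner also improves the known bound in relative-risk variation.
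\end{abstract}

\section{Introduction}\label{sec:intro}
A flow-matching model is trained by regression at many noise levels at once, and a flow-time law $\lambda$ sets the weight of each level \citep{lipman,liu,albergo}. The standard choice is the uniform law. When the target distribution drifts, the learner must decide how much old data to keep.

\citet{sa} formulated this problem as one of dynamic regret against a fixed, possibly nonconvex, neural class. With exact fitting, their two main theorems give
\begin{equation}\label{eq:old}
 \E\Reg=\widetilde O\big(1+\sqrt{T\Omega}+\App\big),\qquad
 \E\Reg=\widetilde O\big(1+T^{1/3}V_\mu^{2/3}+\App\big),
\end{equation}
along with bounds in the number of changes. Here $\Omega$ is the variation of relative risks, $V_\mu$ is the $W_2$ path length of the targets, and $\App$ is the cumulative approximation error. To our knowledge these are the best available bounds. The second requires an affine path and, in our notation, $\int\sigma^{-2}d\lambda<\infty$. The noise level $\sigma(r)$ is of order $1-r$ for the usual paths.

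Three gaps remain. The moment condition fails for uniform flow time. The upper bounds do not improve with the batch size $m$, although the lower bounds do. And if the class misses the ideal velocity by a constant in each round, then \eqref{eq:old} is linear in $T$. The first two gaps, and the case of nonaffine paths, are listed as open in that paper.

The moment condition arises because every flow time is trained on the same history. A stored pair of endpoints can be reused at any flow time, so this is not forced. Heuristically, if the target moves at speed $D$, then $n$ rounds of history cost $1/(mn)+(nD/\sigma(r))^2$ at flow time $r$. Integrating with a common $n$ produces $\int\sigma^{-2}d\lambda$. Choosing $n$ separately for each $r$ produces $(D/m)^{2/3}\int\sigma^{-2/3}d\lambda$, which is finite for the uniform law. To turn this into a theorem, we must fit one network to all these histories together, and we must adapt to an unknown, changing speed without losing the gain in $m$.

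\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The minimax rate under uniform flow time.} Theorem~\ref{thm:target} bounds the regret for every flow-time law, and covers a family of nonaffine paths. When $\int\sigma^{-2/3}d\lambda<\infty$, the bound is
\[
 \widetilde O\big(1+V_\mu+\mathsf R_0+\sqrt{\mathsf R_0\App}\big),\qquad \mathsf R_0=1/m+T^{1/3}(V_\mu/m)^{2/3}.
\]
It is optimal jointly in $T$, $m$, $V_\mu$ and $\App$, up to logarithms (Proposition~\ref{prop:gauss}).
\item \textbf{A sharp threshold.} If $\lambda([1-s,1])=s^q$, the drift term of the minimax regret is
\[
 T\big(V_\mu/(mT)\big)^{\min\{2/3,\,(2+q)/4\}}
\]
up to logarithms (Corollary~\ref{cor:rates} and Propositions~\ref{prop:gauss}--\ref{prop:osc}). The exponent changes at $q=2/3$. Uniform flow time is $q=1$, and the earlier theorem needs $q>2$.
\item \textbf{A stronger relative-risk bound from the same run.} Theorem~\ref{thm:rel} replaces $\sqrt{T\Omega}$ by $\Omega+\sqrt{T\Omega/m}$ and makes the dependence on $\App$ sublinear.
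\end{enumerate}

\section{Related Work}\label{sec:related}
\paragraph{Flow matching with imperfect data.}
The protocol, both drift measures and the endpoint gate are due to \citet{sa}. We also use their bound on second moments by velocity risks and their Gaussian test family. The second-order part of our Lemma~\ref{lem:smooth} is their Hellinger argument, carried out at a single flow time. The idea of admitting biased data only at high noise is due to \citet{daras}, who study offline diffusion training. We apply it to the age of a sample and find the rule that is minimax under unknown drift.

\paragraph{Dynamic regret.}
The exponents in $T^{1/3}V^{2/3}$ are those of total-variation forecasting \citep{baby}. Recent results for curved losses include \citet{zhang} and \citet{wang}. \citet{huang} obtain minimax rates with batches for strongly convex and for Lipschitz population losses. These works place the budget on comparators or losses. A budget on the targets needs a separate argument near $r=1$, and Proposition~\ref{prop:osc} shows that it can lead to a different exponent.

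\paragraph{Adaptive windows.}
Window selection under drift is studied by \citet{mazzetto} and \citet{huang}. \citet{han} and \citet{capponi} select among models by a tournament in which each comparison has its own window. Our selection step follows that design. It uses the intersection-of-confidence-intervals form of Lepski's method \citep{lepski,gn}. The final combination of two proposals is Prod with several rates \citep{gaillard}. We claim no novelty for these tools.

\section{Problem Setting}\label{sec:setting}
\subsection{Sampling and Velocity Risk}
Fix a base law $\nu$ and targets $\mu_1,\ldots,\mu_T$ on $\R^d$, a law $\lambda$ on $[0,1]$, and a class $\V$ of fields. In round $t$ the learner deploys $v_t\in\V$, using earlier data and its own randomness. It then obtains $m$ independent triples
\[
 (X_0,X_1,r)\sim P_t:=\nu\otimes\mu_t\otimes\lambda .
\]
As in Algorithm~1 of \citet{sa}, the learner receives $X_1$ and draws $X_0$ and $r$ itself. We take the targets to be deterministic. For an exogenous random environment, condition on it and apply Jensen's inequality. This replaces $\App$ by $\E\App$ in our bounds.

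For an interpolation $I_r$ with derivative $Z_r$, put $U=(I_r(X_0,X_1),r)$ and $Z=Z_r(X_0,X_1)$. We write $Ph$ for $\int h\,dP$, and $P_{t,r}$ for $P_t$ with the flow time fixed at $r$. For a field $f$, let $\norm f_t^2=P_t\norm{f(U)}^2$ and $\norm f_{t,r}^2=P_{t,r}\norm{f(U)}^2$. The ideal field $b_t(U)$ is the conditional mean of $Z$ given $U$ under $P_t$. Define
\[
 L_t(v)=P_t\norm{v(U)-Z}^2,\quad Q_t(v)=\norm{v-b_t}_t^2,\quad a_t=\min_\V Q_t,\quad F_t(v)=Q_t(v)-a_t .
\]
By orthogonality, $F_t=L_t-\min_\V L_t$. The regret is $\Reg=\sum_tF_t(v_t)$, and $\App=\sum_ta_t$.

\subsection{Two Measures of Nonstationarity}
The relative-risk increment is
\[
 \omega_t=\tfrac12\sup_{u,w\in\V}\big|L_{t+1}(u)-L_{t+1}(w)-L_t(u)+L_t(w)\big|.
\]
Comparing with a minimizer shows that $|F_{t+1}(v)-F_t(v)|\le2\omega_t$. The analysis uses the budgets
\[
 \sum_{t<T}\omega_t\le\Omega,\qquad \sum_{t<T}\ind\{\omega_t>0\}\le N,\qquad \sum_{t<T}W_2(\mu_t,\mu_{t+1})\le V_\mu .
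\]
The number of target changes is always a valid $N$. The learner knows neither the budgets nor $\App$.

\subsection{Assumptions}
\begin{assumption}[Endpoints and path]\label{ass:path}
For all $t$ and $i\in\{0,1\}$, $P_t\exp(\norm{X_i}^2/\kappa^2)\le2$. The interpolation is Borel, is absolutely continuous in $r$, and runs from $x_0$ to $x_1$. A Borel version of its derivative satisfies $\norm{Z_r(x_0,x_1)}\le c_Z(\norm{x_0}+\norm{x_1}+1)$, with $c_Z>0$.
\end{assumption}

\begin{assumption}[Neural class]\label{ass:net}
The class $\V$ consists of the feed-forward networks of a fixed architecture, with input $(x,r)$ and an affine output layer, whose parameters lie in a fixed nonempty compact set. The hidden activations are bounded, differentiable and Lipschitz. The first is nondecreasing.
\end{assumption}
All fields in $\V$ then share an output bound $B_v$ and a spatial Lipschitz constant $L_x$. Set
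\[
 \tau=\log(emT),\qquad M=4\kappa\sqrt\tau,\qquad R=c_Z(2M+1),\qquad B=(B_v+R)^2 .
\]
With the gate $G=\ind\{\norm{X_0},\norm{X_1}\le M\}$, define $\ell_v=G\norm{v(U)-Z}^2\in[0,B]$ and $g_{u,w}=\ell_u-\ell_w$.

\begin{assumption}[Fitting]\label{ass:fit}
Given a finite list of triples, a measurable routine returns a field in $\V$ whose average of $\ell_v$ over the list is within $\eopt$ of the minimum.
\end{assumption}
\begin{remark}
These are Assumptions~1--4 of \citet{sa}. The only difference is that we call the fitting routine on resampled lists.
\end{remark}

The target-law theorem needs one more assumption. It places no restriction on $\lambda$.

\begin{assumption}[Noise profile]\label{ass:smooth}
There are a constant $L_I$ and a known Borel function $\sigma:[0,1]\to[0,1]$ with two properties.
(a) The maps $I_r(x_0,\cdot)$ and $Z_r(x_0,\cdot)$ are $L_I$-Lipschitz.
(b) If $\sigma(r)>0$, then $I_r(X_0,x_1)$ has a density $p_r(\cdot\mid x_1)$ and $Z_r(x_0,x_1)=c_r(I_r(x_0,x_1),x_1)$ for a Borel map $c_r$. Moreover, both
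\[
 \sup_y\norm{c_r(y,x_1)-c_r(y,x_1')}\qquad\text{and}\qquad\big\|\sqrt{p_r(\cdot\mid x_1)}-\sqrt{p_r(\cdot\mid x_1')}\big\|_{L^2}
\]
are at most $L_I\norm{x_1-x_1'}/\sigma(r)$.
\end{assumption}
\begin{remark}\label{rem:paths}
Suppose the base density has finite Fisher information, that is, $\sqrt{p_\nu}\in H^1$. Every path $I_r=\alpha(r)x_0+\beta(r)x_1$ with $\alpha,\beta\in C^1$ then satisfies the assumption with
\[
 \sigma=\frac{|\alpha|}{|\alpha|+|\beta|+|\alpha\beta'-\alpha'\beta|}\qquad(\sigma=0\text{ where }\alpha=0).
\]
For this choice, the moment condition in Assumption~5(c) of \citet{sa} is $\int\sigma^{-2}d\lambda<\infty$. The linear and sine--cosine paths have $\sigma(r)\ge(1-r)/3$. Nonaffine paths $I_r=\alpha(r)x_0+h_r(x_1)$ qualify with $\sigma=\min\{1,|\alpha|\}$, provided $h_r$ and $\partial_rh_r$ are Lipschitz uniformly in $r$. Appendix~\ref{app:basic} verifies these claims.
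\end{remark}

Constants $c,C>0$ may change from line to line. They depend on the architecture and the constants in the assumptions, and never on $T$, $m$ or the budgets. In the two theorems they are also independent of $\lambda$.

\section{Main Results}\label{sec:results}
\subsection{The Learner: Replay-FM}
For $x>0$ define
\begin{equation}\label{eq:Psi}
 e_x(r)=\min\big\{(x/\sigma(r))^{2/3},\ x^{1/2}\big\},\qquad \Psi(x)=\int e_x\,d\lambda,
\end{equation}
with $x/0=\infty$, and put $e_0=0$ and $\Psi(0)=0$. If Assumption~\ref{ass:smooth} is not available, run the learner with $\sigma\equiv0$.

Let $J=\lceil2\log_2(mT)\rceil$ and $x_j=2^{-j}$. After round $t$ the learner uses two schedules of windows, each indexed by $j=0,\ldots,J$:
\begin{equation}\label{eq:schedules}
 \text{flat: } n_j(r)=\min\{t,2^j\},\qquad
 \text{graded: } n_j(r)=\min\Big\{t,\Big\lceil\frac1{m\,e_{x_j}(r)}\Big\rceil\Big\}.
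\end{equation}
Both are nondecreasing in $j$. Let $K$ be the covering bound of Lemma~\ref{lem:basic}(iii), and set $z=\log(16K(J+1)m^2T^3)\le C\tau$.

\paragraph{Subroutine \textsc{Replay}.} Its inputs are the batches of rounds $1,\ldots,t$ and one schedule.
\begin{enumerate}
\item For each $j$, put $\epsilon_j=\int(mn_j)^{-1}d\lambda$ and draw $\lceil1/\epsilon_j\rceil$ triples independently. To draw one, sample $r\sim\lambda$ and then a uniform endpoint pair from the last $n_j(r)$ batches. Let $\widetilde P_j$ be the empirical law of the list, and let $u_j$ be the field fitted to it.
\item For each ordered pair $(u,w)$ of fits, write $g=g_{u,w}$ and form
\[
 \varrho_j(g)=3\sqrt{z\epsilon_j\widetilde P_jg^2}+16Bz\epsilon_j,\qquad
 \mathcal I_j=\big[\widetilde P_jg-2\varrho_j(g),\ \widetilde P_jg+2\varrho_j(g)\big].
\]
Take the largest $k\le J$ for which $\bigcap_{j\le k}\mathcal I_j$ is nonempty. Let $\widehat d(u,w)$ be the midpoint of this intersection.
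\item Return a fit $u$ that minimizes $\max_j\widehat d(u,u_j)$.
\end{enumerate}

\paragraph{Algorithm Replay-FM.} Let $\widehat v_t^1$ and $\widehat v_t^2$ be the outputs of \textsc{Replay} after round $t$ for the flat and graded schedules. Choose $\widehat v_0^1,\widehat v_0^2\in\V$ arbitrarily. Start with weights $\mathsf w_{k,\eta}=1$ for $k\in\{1,2\}$ and $\eta\in\mathcal H=\{2^{-i}:5\le i\le5+\lceil\log_2T\rceil\}$. In round $t$:
\begin{enumerate}
\item Deploy $v_t=\widehat v_{t-1}^k$ with probability $p_{k,t}\propto\sum_\eta\eta\,\mathsf w_{k,\eta}$.
\item Let $y_{k,t}$ be the mean of $\ell_{\widehat v_{t-1}^k}/B$ over the new batch, and let $d_{k,t}=\sum_lp_{l,t}y_{l,t}-y_{k,t}$.
\item Multiply each $\mathsf w_{k,\eta}$ by $1+\eta d_{k,t}$, and compute $\widehat v_t^1$ and $\widehat v_t^2$.
\end{enumerate}
Each round makes $2(J+1)$ fitting calls on at most $mT$ triples each. This is more than the amortized constant number of calls made by the learner of \citet{sa}.

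\subsection{Theoretical Guarantees}
\begin{theorem}[Relative-risk tracking]\label{thm:rel}
Under Assumptions~\ref{ass:path}--\ref{ass:fit}, Replay-FM satisfies
\begin{align*}
 \E\Reg\le24T\eopt+C\tau^3\min\bigg\{&N+1+\sqrt{\frac{(N+1)\App}m},\\
 &1+\Omega+\sqrt{\frac{T\Omega}m}+\Big(\frac{T\Omega\App}m\Big)^{1/3}+\sqrt{\frac{\App}m}\bigg\}.
\end{align*}
\end{theorem}
Since $\sum_t\omega_t\le CT$ and $(T\Omega\App)^{1/3}\le\sqrt{T\Omega}+\App$, this contains the first bound in \eqref{eq:old} up to logarithms. The next theorem is our main result.

\begin{theorem}[Target-law tracking for every flow-time law]\label{thm:target}
Under Assumptions~\ref{ass:path}--\ref{ass:smooth}, for every $\lambda$, the same run satisfies
\[
 \E\Reg\le24T\eopt+C\tau^3\Big(1+V_\mu+\mathsf R+\sqrt{\mathsf R\App}\Big),\qquad
 \mathsf R=\frac1m+T\,\Psi\Big(\frac{V_\mu}{mT}\Big).
\]
\end{theorem}

For $q>0$, let $\lambda_q$ be the $\mathrm{Beta}(1,q)$ law, so that $\lambda_q([1-s,1])=s^q$. The uniform law is $\lambda_1$.

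\begin{corollary}\label{cor:rates}
If $\int\sigma^{-2/3}d\lambda<\infty$, then $\mathsf R\le1/m+T^{1/3}(V_\mu/m)^{2/3}\int\sigma^{-2/3}d\lambda$. For the linear or sine--cosine path, a base of finite Fisher information, $\lambda=\lambda_q$ and $0<\rho\le1$,
\[
 \Psi(\rho)\le C_q\begin{cases}\rho^{2/3},&q>2/3,\\ \rho^{2/3}\log(e/\rho),&q=2/3,\\ \rho^{(2+q)/4},&q<2/3.\end{cases}
\]
\end{corollary}
For example, take uniform flow time, exact fitting, and fixed $m$ and $V_\mu$. The regret is $\widetilde O(T^{1/3})$ if the ideal fields belong to $\V$, and it is $\widetilde O(T^{2/3})$ under arbitrary misspecification.

\paragraph{Lower bounds.}
Appendix~\ref{app:lower} gives two constructions, each with a class that does not depend on $T$, $m$ or the budgets. Proposition~\ref{prop:gauss} matches every term of Theorem~\ref{thm:target} when $\int\sigma^{-2/3}d\lambda<\infty$, and it matches the count bound of Theorem~\ref{thm:rel}. Proposition~\ref{prop:osc} matches the exponent $(2+q)/4$ on instances with negligible approximation error. Optimality here means optimality among proper learners, in the worst case over admissible fixed classes, up to logarithms and fitting error.

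\section{Proof Outline of the Main Results}\label{sec:outline}
This section states the intermediate results. The appendices contain the full proofs.

\subsection{Estimation from Replayed Data}
Fix a round $t$ and a schedule. A triple replayed at level $j$ has unconditional law
\begin{equation}\label{eq:Pbar}
 \bar P_j=\int\frac1{n_j(r)}\sum_{s=t-n_j(r)+1}^tP_{s,r}\,d\lambda(r).
\end{equation}
The triples are dependent, because one endpoint pair serves many flow times. However, no pair has total weight above $\epsilon_j$. The list therefore concentrates like $1/\epsilon_j$ independent draws from $\bar P_j$.

\begin{lemma}[Replay concentration]\label{lem:conc}
There is an event $\mathcal E$ of probability at least $1-(mT)^{-2}$ on which, for all rounds, both schedules, all $j$ and all $g=g_{u,w}$ with $u,w\in\V$,
\[
 |\widetilde P_jg-\bar P_jg|\le\varrho_j(g)\le3\sqrt{z\epsilon_j\bar P_jg^2}+34Bz\epsilon_j .
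\]
\end{lemma}
On this event, \textsc{Replay} competes with every level in every round.

\begin{proposition}[Selection]\label{prop:select}
Fix a round $t$ and a schedule. Suppose a level $j$ and a number $\Delta$ satisfy, for all $u,w\in\V$ and $g=g_{u,w}$,
\begin{equation}\label{eq:cert}
 \max_{i\le j}\big|\bar P_ig-F_t(u)+F_t(w)\big|+\sqrt{z\epsilon_j\bar P_jg^2}+Bz\epsilon_j
 \le\sqrt{\Delta\,[F_t(u)+F_t(w)]}+\Delta .
\end{equation}
Then on $\mathcal E$ the output $\widehat v$ of \textsc{Replay} has $F_t(\widehat v)\le C\Delta+12\eopt$.
\end{proposition}

\subsection{Aggregation of the Two Schedules}
The master has only two proposals, and its comparator never switches. The part of its cost that does not decay with $m$ is therefore paid once.

\begin{lemma}\label{lem:master}
For $k\in\{1,2\}$,
\[
 \E\Reg\le2\,\E\Big[\ind_{\mathcal E}\sum_{t=1}^TF_t(\widehat v_t^k)\Big]+4\sum_{t<T}\omega_t+C\tau^2\big(1+\sqrt{\App/m}\big).
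\]
\end{lemma}
Theorem~\ref{thm:rel} follows by verifying \eqref{eq:cert} for the flat schedule (Appendix~\ref{app:rel}).

\subsection{Target-Law Transfer at One Flow Time}
\begin{lemma}\label{lem:smooth}
Let Assumptions~\ref{ass:path}, \ref{ass:net} and~\ref{ass:smooth} hold. Put $W=W_2(\mu_s,\mu_t)$, $f=u-w$ and $g=g_{u,w}$ for $u,w\in\V$. For every $r$, we have $\norm f_{s,r}\le\norm f_{t,r}+CW$ and
\[
 |P_{s,r}g-P_{t,r}g|\le C\sqrt B\,\min\Big\{W,\ \frac W{\sigma(r)}\big(\norm f_{t,r}+W\big)\Big\}+C(mT)^{-4}.
\]
The second entry of the minimum is omitted when $\sigma(r)=0$. In addition, $\omega_t\le CW_2(\mu_t,\mu_{t+1})$.
\end{lemma}
The two entries of this minimum account for the two entries of $e_x$. Appendix~\ref{app:target} verifies \eqref{eq:cert} for the graded schedule at the level where $mx_j$ is the largest average speed of the target over intervals ending at $t$. This one number controls the windows at all flow times, so $J+1$ fits suffice. A maximal inequality then sums the errors over rounds.

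\section{Conclusion}
Uniform flow time does not slow down predictive flow matching, provided the memory shortens as the noise vanishes. The rate $T^{1/3}(V_\mu/m)^{2/3}$ holds whenever the noise level has an inverse moment of order $2/3$, and no smaller order suffices.

Several questions remain. We do not claim that $\Psi$ is tight for every irregular flow-time law. The lower bound for $q<2/3$ uses specially built activations, so networks with analytic activations may admit better rates there. We have not shown that the term $(T\Omega\App/m)^{1/3}$ is tight for intermediate $\App$. As in the earlier work, the cost of nonconvex fitting is left to Assumption~\ref{ass:fit}.

\appendix
\section{Consequences of the Assumptions}\label{app:basic}
The following facts are essentially those of \citet{sa}. We include short proofs.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{ass:path} and~\ref{ass:net}, we have $c\le B\le C\tau$. The following hold with $\delta=C(mT)^{-4}$.
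\begin{enumerate}
\item[(i)] $L_t(v)\le C$, so $a_t$, $F_t(v)$ and $\omega_t$ are bounded. Also $2B\,P_t(G=0)\le\delta$ and
\[
 |P_tg_{u,w}-F_t(u)+F_t(w)|\le\delta .
\]
\item[(ii)] $P_{t,r}g_{u,w}^2\le4B\norm{u-w}_{t,r}^2$ and $\norm{u-w}_t^2\le2[F_t(u)+F_t(w)+2a_t]$.
\item[(iii)] The set $\{g_{u,w}:u,w\in\V\}$ contains a $B/(mT)$-net in supremum norm of size at most $K$. Here $K$ is determined by $m$, $T$ and the constants of the two assumptions, and $\log K\le C\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The tail and label bounds give $P_t\norm{v(U)-Z}^4\le C$. Markov's inequality gives $P_t(G=0)\le4e^{-16\tau}$. By Cauchy--Schwarz, $0\le L_t(v)-P_t\ell_v\le Ce^{-8\tau}$.

(ii) When $G=1$, both residuals have norm at most $\sqrt B$. Hence $|g_{u,w}|\le2\sqrt B\norm{u(U)-w(U)}$. For the second bound, use the triangle inequality through $b_t$.

(iii) When $G=1$, we have $\norm{I_r}\le M+R$. On such inputs the network is $C(1+M)$-Lipschitz in its parameters, as one sees by changing one layer at a time. So $\ell_v$ is $C\tau$-Lipschitz in the parameters, uniformly over triples. A volumetric net of the compact set of parameter pairs gives the claim.
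\end{proof}

\paragraph{Verification of Remark~\ref{rem:paths}.}
Let $I_r=\alpha x_0+h_r(x_1)$. Part (a) is immediate. Where $\alpha\ne0$,
\[
 c_r(y,x_1)=\frac{\alpha'}\alpha\big(y-h_r(x_1)\big)+\partial_rh_r(x_1),\qquad
 p_r(y\mid x_1)=|\alpha|^{-d}p_\nu\Big(\frac{y-h_r(x_1)}\alpha\Big).
\]
Plancherel's identity gives $\norm{\sqrt{p_\nu(\cdot-\xi)}-\sqrt{p_\nu}}_{L^2}\le\norm\xi\,\norm{\nabla\sqrt{p_\nu}}_{L^2}$. Both Lipschitz constants in (b) are therefore at most $C/|\alpha|$. When $h_r(x_1)=\beta x_1$, they are at most $|\alpha\beta'-\alpha'\beta|/|\alpha|$ and $C|\beta|/|\alpha|$, respectively. The linear path has $\sigma=(1-r)/2$. The sine--cosine path has $\alpha\ge1-r$, and the denominator of $\sigma$ is at most $\sqrt2+\pi/2<3$.

\section{Results Used for Both Theorems}\label{app:common}
\subsection{Proof of Lemma~\ref{lem:conc}}
We use Bernstein's inequality in the following form \citep[Theorem~2.10]{blm}. If $Y_i$ are independent, $|Y_i|\le b$ and $\sum_i\E Y_i^2\le v$, then $|\sum_i(Y_i-\E Y_i)|\le\sqrt{2vz}+bz$ with probability at least $1-2e^{-z}$.

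Fix the round, the schedule and the level, and drop the index $j$. Put $y=z\epsilon$. Let $\xi_{s,i}$ be the $i$th endpoint pair of round $s$. For $s\le t$ define
\[
 k_s(r)=\frac{\ind\{t-s<n(r)\}}{m\,n(r)},\qquad\text{so that}\qquad\int k_s\,d\lambda\le\epsilon .
\]
Let $\widehat P$ be the law of a replayed triple given the data. For a fixed function $h$ with $|h|\le1$,
\[
 \widehat Ph=\sum_{s,i}Y_{s,i},\qquad Y_{s,i}=\int k_s(r)h(\xi_{s,i},r)\,d\lambda(r).
\]
The $Y_{s,i}$ are independent and bounded by $\epsilon$, and their sum has mean $\bar Ph$. By Cauchy--Schwarz, $Y_{s,i}^2\le\epsilon\int k_s(r)h(\xi_{s,i},r)^2d\lambda(r)$. Thus $\sum\E Y_{s,i}^2\le\epsilon\bar Ph^2$.

Apply Bernstein's inequality to this sum. Then apply it, conditionally on the data, to the $\lceil1/\epsilon\rceil$ replayed triples. With probability at least $1-4e^{-z}$,
\begin{equation}\label{eq:twostage}
 |\widehat Ph-\bar Ph|\le\sqrt{2y\bar Ph^2}+y,\qquad |\widetilde Ph-\widehat Ph|\le\sqrt{2y\widehat Ph^2}+y .
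\end{equation}
For the rest of this proof, divide every $g_{u,w}$ by $B$. Let $\mathcal E$ be the event that \eqref{eq:twostage} holds for $h=g$ and $h=g^2$, for every $g$ in the net and every round, schedule and level. It fails with probability at most $2T(J+1)K\cdot8e^{-z}=(mT)^{-2}$.

Fix $g$ in the net, and let $\bar A,\widehat A,\widetilde A$ be its $L^2$ norms under $\bar P,\widehat P,\widetilde P$. Since $g^4\le g^2$, we have $|\widehat A^2-\bar A^2|\le\sqrt{2y}\,\bar A+y$. Completing the square gives
\[
 \widehat A\le\bar A+\sqrt y,\qquad \bar A\le\widehat A+\big(\sqrt{1/2}+\sqrt{3/2}\big)\sqrt y .
\]
So $|\widehat A-\bar A|\le2\sqrt y$, and in the same way $|\widetilde A-\widehat A|\le2\sqrt y$. Now \eqref{eq:twostage} with $h=g$ yields
\[
 |\widetilde Pg-\bar Pg|\le\sqrt{2y}\,\big(2\widetilde A+6\sqrt y\big)+2y\le3\sqrt y\,\widetilde A+11y .
\]
Passing from the net to a general $g$ changes each mean and each norm by at most $1/(mT)\le\min\{y,\sqrt y\}$. Hence every $g$ satisfies $|\widetilde Pg-\bar Pg|\le3\sqrt y\,\widetilde A+16y$ and $\widetilde A\le\bar A+6\sqrt y$. Multiplying back by $B$ proves both inequalities. \qed

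\subsection{Proof of Proposition~\ref{prop:select}}
Work on $\mathcal E$ and write $F=F_t$. For a pair $(u,w)$, let $D=F(u)-F(w)$ and $b=\max_{i\le j}|\bar P_ig-D|$. Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:level}
 |\widetilde P_ig-D|\le\varrho_i+b\qquad(i\le j).
\end{equation}

\textbf{Step 1: one comparison.} We claim that $|\widehat d(u,w)-D|\le3\varrho_j+7b$. Let $k$ be the index chosen for this pair. If $k\ge j$, then $\widehat d\in\mathcal I_j$, and the claim follows from \eqref{eq:level}.

If $k<j$, then $\mathcal I_{k+1}$ lies strictly on one side of $\bigcap_{i\le k}\mathcal I_i$. It is therefore disjoint from some $\mathcal I_i$ with $i\le k$. By \eqref{eq:level},
\[
 2\varrho_i+2\varrho_{k+1}<|\widetilde P_ig-\widetilde P_{k+1}g|\le\varrho_i+\varrho_{k+1}+2b .
\]
Hence $\varrho_i\le2b$. Since $\widehat d\in\mathcal I_i$, we get $|\widehat d-D|\le3\varrho_i+b\le7b$.

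By Lemma~\ref{lem:conc}, $3\varrho_j+7b$ is at most $102$ times the left side of \eqref{eq:cert}. The arithmetic--geometric mean inequality then gives an absolute constant $C_0$ such that
\begin{equation}\label{eq:half}
 |\widetilde P_jg-D|\ \text{ and }\ |\widehat d(u,w)-D|\quad\text{are at most}\quad\tfrac12[F(u)+F(w)]+C_0\Delta .
\end{equation}
The first bound holds for all $u,w\in\V$, and the second for all pairs of fits.

\textbf{Step 2: the fit at level $j$.} Take $u=u_j$ and let $w$ minimize $L_t$. Assumption~\ref{ass:fit} gives $\widetilde P_jg\le\eopt$. So \eqref{eq:half} yields $F(u_j)\le2\eopt+2C_0\Delta$.

\textbf{Step 3: the returned fit.} By \eqref{eq:half} and the choice of $\widehat v$,
\[
 \tfrac12F(\widehat v)-\tfrac32F(u_j)-C_0\Delta\le\widehat d(\widehat v,u_j)\le\max_i\widehat d(u_j,u_i)\le\tfrac32F(u_j)+C_0\Delta .
\]
Thus $F(\widehat v)\le6F(u_j)+4C_0\Delta\le12\eopt+16C_0\Delta$. \qed

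\subsection{Proof of Lemma~\ref{lem:master}}
The choice of $p_{k,t}$ gives $\sum_{k,\eta}\eta\,\mathsf w_{k,\eta}d_{k,t}=0$, so the total weight stays equal to $2|\mathcal H|$. All weights are positive because $|d_{k,t}|\le1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every $\eta\in\mathcal H$ satisfies
\begin{equation}\label{eq:prod}
 \sum_td_{k,t}\le\frac{\log(2|\mathcal H|)}\eta+\eta\sum_td_{k,t}^2 .
\end{equation}
Let $\E'$ denote expectation given everything before round $t$. Put $F^l=F_t(\widehat v_{t-1}^l)$ and $\bar F=\sum_lp_{l,t}F^l$. Let $g_l$ be the gated loss of proposal $l$ minus that of proposal $k$. Lemma~\ref{lem:basic}(i) gives $B\,\E'd_{k,t}\ge\bar F-F^k-\delta$.

For the second moment, use Jensen's inequality over $l$ and independence within the batch. Then use $(P_tg_l)^2\le B|P_tg_l|$ and Lemma~\ref{lem:basic}:
\[
 B\,\E'd_{k,t}^2\le\frac1B\sum_lp_{l,t}\Big[(P_tg_l)^2+\frac{P_tg_l^2}m\Big]\le9(\bar F+F^k)+\frac{16a_t}m+\delta .
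\]
Let $S_k=\E\sum_tF_t(\widehat v_{t-1}^k)$. Take expectations in \eqref{eq:prod} and rearrange, using $9\eta\le1/3$:
\[
 \E\Reg\le2S_k+\frac32\Big[\frac{B\log(2|\mathcal H|)}\eta+\frac{16\eta\App}m+2T\delta\Big].
\]
Since $\App\le CT$, the grid contains a rate within a constant factor of $(1+\App/m)^{-1/2}$. For that rate, the bracket is at most $C\tau^2(1+\sqrt{\App/m})$.

Finally, $F_{t+1}\le F_t+2\omega_t$ gives $S_k\le C+2\sum_t\omega_t+\E\sum_tF_t(\widehat v_t^k)$. The complement of $\mathcal E$ contributes at most $CT(mT)^{-2}\le C$ to the last term. \qed

\section{Proof of Theorem 1}\label{app:rel}
\textbf{Step 1: one round.} For $1\le n\le t$, define
\[
 \Omega_{t,n}=\sum_{s=t-n+1}^{t-1}\omega_s,\qquad \bar a_{t,n}=\frac1n\sum_{s=t-n+1}^ta_s .
\]
Consider the flat schedule at a level with $n=2^j\le t$, so that $\epsilon_j=1/(mn)$. By telescoping, the maximum in \eqref{eq:cert} is at most $2\Omega_{t,n}+\delta$. Throughout the window, $F_s\le F_t+2\Omega_{t,n}$. Lemma~\ref{lem:basic}(ii) therefore gives
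\[
 \bar P_jg^2\le8B\big[F_t(u)+F_t(w)+4\Omega_{t,n}+2\bar a_{t,n}\big].
\]
Put $y=Bz/(mn)$, and note that $\delta\le Cy$. Then \eqref{eq:cert} holds with $\Delta=C(y+\Omega_{t,n}+\sqrt{y\,\bar a_{t,n}})$. On $\mathcal E$, Proposition~\ref{prop:select} yields
\begin{equation}\label{eq:flat}
 F_t(\widehat v_t^1)\le12\eopt+C\bigg[\frac{\tau^2}{mn}+\Omega_{t,n}+\tau\sqrt{\frac{\bar a_{t,n}}{mn}}\bigg].
\end{equation}
Rounding $n$ down to a power of two at most doubles each term. So \eqref{eq:flat} holds for every $n\le t$.

\textbf{Step 2: summation.} Choose any windows $n_t\le t$, and put $H=\sum_t1/(mn_t)$. The coefficient of $a_s$ in $\bar a_{t,n_t}$ is at most $1/(t-s+1)$, so $\sum_t\bar a_{t,n_t}\le\tau\App$. By Cauchy--Schwarz and Lemma~\ref{lem:master},
\[
 \E\Reg\le24T\eopt+C\Big[\tau^2H+\tau^{3/2}\sqrt{H\App}+\sum_t\Omega_{t,n_t}+\sum_t\omega_t+\tau^2\big(1+\sqrt{\App/m}\big)\Big].
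\]

\textbf{Step 3: the count bound.} Let $n_t$ be the largest $n\le t$ with $\Omega_{t,n}=0$. Then $H\le(N+1)\tau/m$. Also $\sum_t\omega_t\le CN$. This proves the first entry of the minimum.

\textbf{Step 4: the variation bound.} If $\Omega=0$, apply Step 3 with $N=0$. Otherwise let $n_t=\min\{t,h\}$, where
\[
 h=\Big\lceil\max\Big\{\Big(\frac T{m\Omega}\Big)^{1/2},\ \Big(\frac{T\App}{m\Omega^2}\Big)^{1/3}\Big\}\Big\rceil .
\]
Then $H\le(\tau+T/h)/m$ and $\sum_t\Omega_{t,n_t}\le(h-1)\Omega$. Each of $T/(mh)$, $\sqrt{T\App/(mh)}$ and $(h-1)\Omega$ is at most $\sqrt{T\Omega/m}+(T\Omega\App/m)^{1/3}$. This proves the second entry. \qed

\section{Proof of Theorem 2}\label{app:target}
\subsection{Supporting Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $(X_1,X_1')$ be an optimal coupling of $(\mu_s,\mu_t)$, independent of a common $X_0$. Write $(I,Z)$ and $(I',Z')$ for the two inputs and labels at flow time $r$. By Assumption~\ref{ass:smooth}(a), both $I-I'$ and $Z-Z'$ have $L^2$ norm at most $L_IW$.

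Since $f$ is $2L_x$-Lipschitz, $\norm f_{s,r}\le\norm f_{t,r}+2L_xL_IW$. Similarly, $|\sqrt{L_s(v)}-\sqrt{L_t(v)}|\le(L_x+1)L_IW$ for every $v\in\V$. The losses are bounded, so $|L_s(v)-L_t(v)|\le CW$. This gives the bound on $\omega_t$.

Fix $r$ and suppress it in the fields. Let $\Pi$ be the projection onto the centered ball of radius $R$, and define
\[
 \varphi(y,\zeta)=\norm{u(y)-\Pi\zeta}^2-\norm{w(y)-\Pi\zeta}^2=\langle f(y),\,u(y)+w(y)-2\Pi\zeta\rangle .
\]
Then $|\varphi(y,\zeta)|\le\min\{B,2\sqrt B\norm{f(y)}\}$. The function $\varphi$ is $4\sqrt BL_x$-Lipschitz in $y$ and $2\norm{f(y)}$-Lipschitz in $\zeta$. Since $g=G\varphi(I,Z)$, Lemma~\ref{lem:basic}(i) gives
\[
 |P_{s,r}g-P_{t,r}g|\le|\E\varphi(I',Z')-\E\varphi(I,Z)|+\delta .
\]
By the Lipschitz bounds, the difference of expectations is at most $C\sqrt BW$. This is the first entry of the minimum.

Now suppose $\sigma(r)>0$, and condition on $(X_1,X_1')$. Write
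\[
 p=p_r(\cdot\mid X_1),\qquad p'=p_r(\cdot\mid X_1'),\qquad \theta=L_I\norm{X_1-X_1'}/\sigma(r).
\]
Put $H(y)=\varphi(y,c_r(y,X_1))$ and $H'(y)=\varphi(y,c_r(y,X_1'))$. The conditional difference of expectations is $\int(H'-H)p'+\int H(p'-p)$. Assumption~\ref{ass:smooth}(b) and Cauchy--Schwarz give
\begin{align*}
 \Big|\int(H'-H)p'\Big|&\le2\theta\Big(\int\norm f^2p'\Big)^{1/2},\\
 \Big|\int H\big(\sqrt{p'}+\sqrt p\big)\big(\sqrt{p'}-\sqrt p\big)\Big|&\le2\sqrt B\,\theta\Big[\Big(\int\norm f^2p'\Big)^{1/2}+\Big(\int\norm f^2p\Big)^{1/2}\Big].
\end{align*}
Average over the coupling and apply Cauchy--Schwarz again. The result is at most
\[
 C\sqrt B\,\frac W{\sigma(r)}\big(\norm f_{t,r}+\norm f_{s,r}\big).
\]
Inserting $\norm f_{s,r}\le\norm f_{t,r}+CW$ gives the second entry.
\end{proof}

Define the maximal speed at round $t$ by $\mathsf D_1=0$ and
\[
 \mathsf D_t=\max_{1\le s<t}\frac1{t-s}\sum_{i=s}^{t-1}W_2(\mu_i,\mu_{i+1}).
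\]
The triangle inequality gives $W_2(\mu_s,\mu_t)\le(t-s)\mathsf D_t$ for $s\le t$. The next lemma is a discrete form of the classical maximal inequalities of Hardy--Littlewood and Kolmogorov.

\begin{lemma}\label{lem:maximal}
$\sum_{t=1}^T\Psi(\mathsf D_t/m)\le3T\,\Psi(V_\mu/(mT))$.
\end{lemma}
\begin{proof}
Fix $y>0$. Take the last $t$ with $\mathsf D_t\ge y$, and an $s<t$ that attains the maximum. Repeat among the rounds up to $s$. The resulting intervals $(s,t]$ are disjoint and cover $\{t:\mathsf D_t\ge y\}$. Each carries variation at least $y(t-s)$. So this set has at most $V_\mu/y$ elements.

It follows that the $k$th largest $\mathsf D_t$ is at most $V_\mu/k$. For $p\in\{1/2,2/3\}$ we obtain
\[
 \sum_t\mathsf D_t^p\le V_\mu^p\sum_{k\le T}k^{-p}\le3T(V_\mu/T)^p .
\]
A sum of minima is at most the minimum of the sums. Hence $\sum_te_{\mathsf D_t/m}(r)\le3Te_{V_\mu/(mT)}(r)$ for every $r$. Integrate over $\lambda$.
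\end{proof}

\subsection{Completing the Proof}
Fix $t$, use the graded schedule, and put $\psi_t=\Psi(\mathsf D_t/m)+1/(mt)$.

\textbf{Step 1: choose a level.} If $\mathsf D_t>m$, take $j=0$. Otherwise take the largest $j\le J$ with $x_j\ge\mathsf D_t/m$. In both cases $x_j\le\max\{2\mathsf D_t/m,\,x_J\}$. The function $\Psi$ is nondecreasing, with $\Psi(2x)\le2\Psi(x)$ and $\Psi(x_J)\le\sqrt{x_J}\le1/(mT)$. Therefore
\begin{equation}\label{eq:eps}
 \Psi(x_j)\le2\psi_t,\qquad \epsilon_j\le\Psi(x_j)+\frac1{mt}\le3\psi_t .
\end{equation}

\textbf{Step 2: drift inside each window.} Fix $r$ and write $e=e_{x_j}(r)\le1$. Let $s$ satisfy $0\le t-s<n_j(r)$, and put $W=W_2(\mu_s,\mu_t)$. We claim that $W\le x_j/e$. If $\mathsf D_t>m$, then $n_0(r)=1$ and $W=0$. Otherwise $t-s\le1/(me)$ and $\mathsf D_t\le mx_j$, which gives the claim.

If $e=x_j^{1/2}$, the claim says $W\le e$. Otherwise $x_j=\sigma(r)e^{3/2}$, and it says $W\le\sigma(r)\sqrt e$. In both cases $W\le\sqrt e$. Apply the first entry of Lemma~\ref{lem:smooth} in the first case and the second entry in the second. Together with Lemma~\ref{lem:basic}(ii), this gives
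\begin{equation}\label{eq:pointwise}
 |P_{s,r}g-P_{t,r}g|\le C\sqrt B\big(\sqrt e\,\norm f_{t,r}+e\big)+\delta,\qquad
 P_{s,r}g^2\le CB\big(\norm f_{t,r}^2+e\big)
\end{equation}
for all $f=u-w$ and $g=g_{u,w}$.

\textbf{Step 3: integrate over flow time.} For $i\le j$ we have $n_i\le n_j$, so \eqref{eq:pointwise} applies to every term of $\bar P_i$ in \eqref{eq:Pbar}. Cauchy--Schwarz in $r$, \eqref{eq:eps} and Lemma~\ref{lem:basic}(i) give
\begin{align*}
 \max_{i\le j}|\bar P_ig-F_t(u)+F_t(w)|&\le C\sqrt B\big(\sqrt{\psi_t}\,\norm f_t+\psi_t\big)+2\delta,\\
 \bar P_jg^2&\le CB\big(\norm f_t^2+\psi_t\big).
\end{align*}
Since $B,z\le C\tau$ and $\delta\le C\psi_t$, the left side of \eqref{eq:cert} is at most $C\tau\sqrt{\psi_t}\,\norm f_t+C\tau^2\psi_t$. By Lemma~\ref{lem:basic}(ii),
\[
 \norm f_t\le\sqrt{2[F_t(u)+F_t(w)]}+2\sqrt{a_t}.
\]
So \eqref{eq:cert} holds with $\Delta=C(\tau^2\psi_t+\tau\sqrt{\psi_ta_t})$. By Proposition~\ref{prop:select}, on $\mathcal E$ and for all $t$,
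\begin{equation}\label{eq:round}
 F_t(\widehat v_t^2)\le12\eopt+C\big(\tau^2\psi_t+\tau\sqrt{\psi_ta_t}\big).
\end{equation}

\textbf{Step 4: sum over rounds.} Lemma~\ref{lem:maximal} gives $\sum_t\psi_t\le3\tau\mathsf R$. Hence $\sum_t\sqrt{\psi_ta_t}\le\sqrt{3\tau\mathsf R\App}$. Lemma~\ref{lem:smooth} gives $\sum_t\omega_t\le CV_\mu$. Inserting these bounds and \eqref{eq:round} into Lemma~\ref{lem:master} with $k=2$ proves Theorem~\ref{thm:target}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The first claim follows from $e_x\le(x/\sigma)^{2/3}$. For the second, use $\sigma\ge(1-r)/3$ and split the integral at $1-r=\rho^{1/4}$:
\[
 \Psi(\rho)\le\rho^{1/2+q/4}+3q\,\rho^{2/3}\int_{\rho^{1/4}}^1s^{q-5/3}\,ds .
\]
Evaluating the integral gives the three cases.
\end{proof}

\section{Minimax Lower Bounds}\label{app:lower}
Throughout this appendix, $d=1$, $\nu=N(0,1)$, $\alpha(r)=\cos(\pi r/2)$ and $\beta(r)=\sin(\pi r/2)$. Assumption~\ref{ass:smooth} holds by Remark~\ref{rem:paths}. All targets below satisfy Assumption~\ref{ass:path} with one absolute constant $\kappa$. Constants may now depend on $\lambda$.

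Put $Y=\alpha X_1-\beta X_0$. Then
\begin{equation}\label{eq:rotation}
 Z=\tfrac\pi2Y,\qquad X_1=\beta I_r+\alpha Y .
\end{equation}
If $X_1\sim N(0,1)$, then $I_r$ and $Y$ are independent standard Gaussians.

\subsection{A Block Reduction}
We apply Le Cam's two-point method in blocks, as do \citet{sa}.

\begin{lemma}\label{lem:block}
Let two targets $\mu_\pm$ have excess risks satisfying $F_++F_-\ge\Gamma$ on $\V$. Let $n\ge1$ be an integer with $m(n-1)\mathrm{KL}(\mu_+\|\mu_-)\le1/2$. For every learner, some sequence in $\{\mu_+,\mu_-\}$ with at most $(T-1)/n$ changes gives $\E\Reg\ge T\Gamma/4$.
\end{lemma}
\begin{proof}
Cut the horizon into blocks of length $n$, the last possibly shorter. Give the blocks independent uniform signs. Fix a round, and condition on the signs of all other blocks. The learner has seen at most $m(n-1)$ samples that depend on the current sign. By Pinsker's inequality, the two possible laws of its information are at total variation distance at most $1/2$. Their common part has mass at least $1/2$, so the expected excess risk in this round is at least $\Gamma/4$. Sum over rounds, and choose a sign sequence whose regret is at least the average.
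\end{proof}

\subsection{The Gaussian Family}
We use the Gaussian family of \citet{sa}, but with a parameter set that has gaps at every scale:
\[
 \V_0=\{v_\vartheta(x,r)=\vartheta\beta'(r):\vartheta\in\Theta_0\},\qquad \Theta_0=[-1,0]\cup\{2^{-k}:k=0,1,2,\ldots\}.
\]
This class satisfies Assumption~\ref{ass:net}. It needs one hidden unit, with input $\frac\pi2(1-r)$ and an activation that equals $\sin$ on $[-\frac\pi2,\frac\pi2]$ and is constant on either side.

For $\mu_t=N(\xi_t,1)$ with $|\xi_t|\le1$, \eqref{eq:rotation} gives $b_t=\xi_t\beta'$. Thus $Q_t(v_\vartheta)=c_\lambda(\vartheta-\xi_t)^2$, where $c_\lambda=\int(\beta')^2d\lambda\le\pi^2/4$. This constant is positive unless $\lambda$ is the point mass at $1$.

\begin{proposition}\label{prop:gauss}
Let $c_\lambda>0$ and $0\le A\le T$, and consider any learner in $\V_0$.
\begin{enumerate}
\item[(i)] For $0\le V_\mu\le T$, some target sequence has variation at most $V_\mu$, has $\App\le A$, and gives
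\[
 \E\Reg\ge c\big(1+V_\mu+\mathsf R_0+\sqrt{\mathsf R_0A}\big),\qquad \mathsf R_0=1/m+T^{1/3}(V_\mu/m)^{2/3}.
\]
\item[(ii)] For an integer $0\le N<T$, some sequence has at most $N$ changes, has $\App\le A$, and gives $\E\Reg\ge c\big(N+1+\sqrt{(N+1)A/m}\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We give two constructions and use whichever yields the larger regret.

\emph{Large jumps.} Draw the first $k\le T$ means independently and uniformly from $\{-1,0\}$, and keep the mean fixed afterwards. Then $\App=0$. Both the variation and the number of changes are at most $k-1$. Each of the first $k$ rounds costs at least $c_\lambda/4$ on average. Taking $k=\min\{T,\lfloor V_\mu\rfloor+1\}$ gives the term $1+V_\mu$. Taking $k=N+1$ gives the term $N+1$.

\emph{Small jumps.} Let $0<s\le1/4$ and $n=\lceil1/(16ms^2)\rceil$. Two means at distance $2s$ have divergence $2s^2$, so Lemma~\ref{lem:block} applies with this $n$.

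If $A\le64Ts^2$, use the means $-\frac12\pm s$. Both lie in $\Theta_0$, so $\App=0$ and we may take $\Gamma=2c_\lambda s^2$.

Otherwise choose $\gamma\in\{\frac14,\frac18,\ldots\}$ with $\frac18\sqrt{A/T}<\gamma\le\frac14\sqrt{A/T}$. Then $\gamma>s$. Use the means $3\gamma\pm s$. The interval $(2\gamma,4\gamma)$ is a gap of $\Theta_0$, so $a_t=c_\lambda(\gamma-s)^2\le A/T$. For every $\vartheta\in\Theta_0$,
\[
 F_+(v_\vartheta)+F_-(v_\vartheta)=2c_\lambda\big[(\vartheta-3\gamma)^2+s^2-(\gamma-s)^2\big]\ge4c_\lambda\gamma s .
\]
In both cases $\E\Reg\ge c(Ts^2+s\sqrt{TA})$.

For (i), take $4s=\max\{(V_\mu/(mT))^{1/3},(mT)^{-1/2}\}$, so that $Ts^2\ge\mathsf R_0/32$. If the second entry attains the maximum, then $n=T$ and the target never changes. Otherwise the variation is at most $2sT/n\le32mTs^3=V_\mu/2$.

For (ii), take $4s=\sqrt{(N+1)/(mT)}$. Then $n=\lceil T/(N+1)\rceil$, and there are at most $N$ changes.
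\end{proof}

\subsection{An Oscillating Family below the Threshold}
Let $\phi_N$ be the standard normal density. For an integer $k\ge10$, put $\Lambda=2^k$ and $h_k=k^{-4}2^{-k}$. For $|h|\le1/2$, let $\mu^h$ have density $\phi_N(x)(1+h\sin\Lambda x)$. The two hard targets are $\mu_\pm=\mu^{\pm h_k}$.

Write $p=\Lambda\beta(r)x$ and $s=\Lambda\alpha(r)$. By \eqref{eq:rotation}, under the target $\mu^h$ the pair $(I_r,Y)$ has density $\phi_N(x)\phi_N(y)[1+h\sin(p+sy)]$. Integrating over $y$ shows that $I_r$ has density $\phi_N(x)[1+he^{-s^2/2}\sin p]$, which lies between $\phi_N/2$ and $3\phi_N/2$. Gaussian integration by parts then gives the ideal field
\begin{equation}\label{eq:bh}
 b^h(x,r)=h\,H_h(p,s),\qquad H_h(p,s)=\frac\pi2\cdot\frac{s\,e^{-s^2/2}\cos p}{1+h\,e^{-s^2/2}\sin p}.
\end{equation}

\begin{lemma}\label{lem:oscfacts}
We have $\mathrm{KL}(\mu_+\|\mu_-)\le8h_k^2$ and $W_2(\mu_+,\mu_-)\le8h_k/\Lambda$. Under $\lambda_q$, every field $v$ satisfies $Q_+(v)+Q_-(v)\ge c\,h_k^2\Lambda^{-q}$.
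\end{lemma}
\begin{proof}
The divergence is at most the $\chi^2$ divergence, which is at most $2(2h_k)^2$.

The derivative in $h$ of the distribution function of $\mu^h$ is $\int_{-\infty}^x\phi_N(y)\sin(\Lambda y)\,dy$. This is even in $x$. For $x\le0$, integration by parts bounds its absolute value by $2\phi_N(x)/\Lambda$. The density of $\mu^h$ is at least $\phi_N/2$, so every quantile moves at speed at most $4/\Lambda$ as $h$ varies. The quantile coupling gives the bound on $W_2$.

For $|y|<1$ we have $(1+y)^{-1}+(1-y)^{-1}\ge2$. So \eqref{eq:bh} gives $|b_+-b_-|\ge\pi h_k\,se^{-s^2/2}|\cos p|$. Both input densities are at least $\phi_N/2$, and $\int\cos^2(\Lambda\beta x)\phi_N(x)\,dx\ge1/2$. Hence
\[
 Q_+(v)+Q_-(v)\ge\frac14\iint|b_+-b_-|^2\phi_N\,dx\,d\lambda_q\ge\frac{\pi^2}8h_k^2\int s^2e^{-s^2}d\lambda_q .
\]
The event $1/(2\Lambda)\le1-r\le1/\Lambda$ has probability $(1-2^{-q})\Lambda^{-q}$. On it, $s\in[1/2,\pi/2]$. This proves the last claim.
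\end{proof}

We next represent these fields, for all large $k$, in one class. Storing countably many functions on disjoint parts of one activation is an idea of \citet{maiorov}. Here the weights must stay bounded and the activations must be Lipschitz, which is why $h_k$ carries the factor $k^{-4}$.

\begin{lemma}\label{lem:oscclass}
There are a class $\V_1$ satisfying Assumption~\ref{ass:net} and an integer $k_0$ with the following property. For every $k\ge k_0$ and either sign, some field in $\V_1$ equals $b_\pm$ on $[-k,k]\times[0,1]$. Consequently the approximation errors satisfy $a_\pm\le Ce^{-k^2/2}$.
\end{lemma}
\begin{proof}
Call an activation \emph{regular} if it is smooth, bounded and Lipschitz. Until Step 4, we let each unit after the first layer have its own activation. A function that is smooth near a compact interval agrees on that interval with a regular one. So fixed networks with regular activations can copy bounded values and invert values in $[\frac12,\frac32]$. They can also multiply bounded values, through $4yy'=(y+y')^2-(y-y')^2$.

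\textbf{Step 1: the inputs.} Let the first activation be regular, nondecreasing and equal to the identity on $[-1,1]$. Apply it to $x/k$ and to $r$. For $|x|\le k$, further fixed layers produce $\beta(r)x/k$ and $\alpha(r)$. Multiplying these by $k^{-3}$ and $k^{-4}$ gives $(h_kp,h_ks)$. Both entries have absolute value at most $k^{-3}$.

\textbf{Step 2: a network for $H_h$.} The functions $\cos p$, $\sin p$, $e^{-s^2/2}$ and $se^{-s^2/2}$ are regular. Use them as one layer, and follow it by products and one inversion. This gives a network $\mathcal N_h$ that computes $H_h$ on $\R^2$. Its architecture and activations are fixed, and $h$ enters only through bounded weights. Its first preactivations are $p$ and $s$. All later ones are bounded by an absolute constant $C_1$.

\textbf{Step 3: rescaling.} Put $l_k=1/(10k^2)$. Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For a regular $\phi$, define
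\[
 \phi^\sharp(y)=\sum_{k\ge10}h_k\,\phi\Big(\frac{y-1/k}{h_k}\Big)\chi\Big(\frac{y-1/k}{l_k}\Big).
\]
The summands have disjoint supports, since $1/k-1/(k+1)>4l_k$. As $h_k\le l_k$, the derivative away from zero is bounded by $\norm{\phi'}_\infty+\norm\phi_\infty\norm{\chi'}_\infty$. Also $|\phi^\sharp(y)|\le Cy^2$, so the derivative at zero exists and vanishes. Thus $\phi^\sharp$ is bounded, differentiable and Lipschitz. It does not depend on $k$, and
\[
 \phi^\sharp(1/k+h_ky)=h_k\phi(y)\qquad\text{whenever }h_k|y|\le l_k .
\]
In $\mathcal N_{\pm h_k}$, replace each activation $\phi$ by $\phi^\sharp$. Multiply every bias by $h_k$, and add $1/k$ to every hidden bias. Feed this network the input $(h_kp,h_ks)$ from Step 1. For large $k$ we have $\max\{k^{-3},C_1h_k\}\le l_k$. By induction over layers, every hidden value is then $h_k$ times its value in $\mathcal N_{\pm h_k}$ at $(p,s)$. The output is $h_kH_{\pm h_k}(p,s)$. Multiplying by $\pm1$ gives $b_\pm$.

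\textbf{Step 4: one class.} These networks share their architecture and activations, and their parameters are bounded uniformly in $k$. All preactivations after the first layer are therefore uniformly bounded, for all inputs. Within each such layer, add fixed bias offsets that move the ranges of the units into separated intervals. Then join the shifted activations by smooth cutoffs. Each layer now has a single activation. Let the parameter set be the closure of the resulting parameter vectors, which is compact.

Finally, the fields in $\V_1$ and the fields $b_\pm$ are uniformly bounded. Hence $a_\pm\le C\,\Prob(|I_r|>k)\le Ce^{-k^2/2}$.
\end{proof}

\begin{proposition}\label{prop:osc}
For every $q>0$ there are $c,\rho_0>0$ such that the following holds under $\lambda_q$. Let $\rho=V_\mu/(mT)\in(0,\rho_0]$. For every learner in $\V_1$, some target sequence has variation at most $V_\mu$, has $\App\le T\rho^2$, and gives
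\[
 \E\Reg\ge\frac{c\,T\rho^{(2+q)/4}}{\log^8(1/\rho)} .
\]
\end{proposition}
\begin{proof}
Take $k=\lceil\frac14\log_2(1/\rho)\rceil$, so that $\Lambda^{-4}\le\rho<16\Lambda^{-4}$. For small $\rho_0$, Lemmas~\ref{lem:oscfacts} and~\ref{lem:oscclass} give $a_\pm\le Ce^{-k^2/2}\le\rho^2$ and
\[
 F_++F_-\ge c\,k^{-8}\Lambda^{-2-q}-Ce^{-k^2/2}\ge\frac c2\,k^{-8}\Lambda^{-2-q}\qquad\text{on }\V_1 .
\]
Let $n=\lceil\Lambda^2/m\rceil$. Then $m(n-1)\mathrm{KL}(\mu_+\|\mu_-)\le8k^{-8}\le1/2$, so Lemma~\ref{lem:block} gives the stated regret. There are at most $mT\Lambda^{-2}$ changes, and each has size at most $8h_k/\Lambda\le\Lambda^{-2}$. The variation is therefore at most $mT\Lambda^{-4}\le V_\mu$.
\end{proof}

\subsection{Matching the Upper Bounds}
Take $\eopt=0$ and $V_\mu,\Omega\le T$.

\paragraph{Above the threshold.} Suppose $\int\sigma^{-2/3}d\lambda<\infty$, as it is for uniform flow time. Consider the class $\V_0$ and sequences with variation at most $V_\mu$ and $\App\le A\le T$. By Theorem~\ref{thm:target} and Proposition~\ref{prop:gauss}(i), the minimax regret lies between $c$ and $C\tau^3$ times
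\[
 1+V_\mu+\mathsf R_0+\sqrt{\mathsf R_0A}.
\]

\paragraph{At and below the threshold.} Put $\rho=V_\mu/(mT)$. If $\rho<(mT)^{-2}$, then $T\Psi(\rho)\le1/m$ and the drift term is negligible. Otherwise $\log(e/\rho)\le2\tau$. So the rate above also holds for $\lambda_{2/3}$, with one more logarithm.

For $q<2/3$ and $\rho\le\rho_0$, Corollary~\ref{cor:rates} and Proposition~\ref{prop:osc} identify the drift term as $T\rho^{(2+q)/4}$, up to logarithms. Given any $p<2/3$, choose $q\in(p,2/3)$ with $q>0$, so that $\int\sigma^{-p}d\lambda_q<\infty$. With $m=V_\mu=1$ and $T$ large, the regret is at least $cT^{(2-q)/4}/\log^8T$, although $\App\le1/T$. Since $(2-q)/4>1/3$, no inverse moment of order below $2/3$ guarantees the rate $T^{1/3}V_\mu^{2/3}$.

\paragraph{Relative-risk variation.} Proposition~\ref{prop:gauss}(ii) matches the count bound of Theorem~\ref{thm:rel}. In the Gaussian family, $\omega_t=2c_\lambda|\xi_{t+1}-\xi_t|\le5|\xi_{t+1}-\xi_t|$. Part (i) with $V_\mu=\Omega/5$ and $A=T$ therefore matches the variation bound when the approximation error is of order $T$.

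For small approximation error, \citet{sa} prove the lower bound $\frac1{20}\sqrt{T\Omega/m}$ for a fixed class, over the budget range stated there, on instances with $\App=\widetilde O(\sqrt{T\Omega/m})$. On those instances Theorem~\ref{thm:rel} gives $\widetilde O(1+\Omega+\sqrt{T\Omega/m})$. The large-jump construction shows that the term $1+\Omega$ cannot be removed in general.

\end{document}
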